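# Training Cascades One Model at a Time: The Same Cost at Twice the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier cascade saves computation by calling a larger model only when the smaller ones decline to answer. Training all stages together works well in practice, but it is a non-convex problem over all the models at once, and its consistency theory assumes frozen backbones. We determine how much is lost if the models, backbones included, can only be trained one at a time. The distribution and the model classes are arbitrary, provided that each stage can reproduce the stages before it. With polynomially many single-model training calls, we match the expected cost of any jointly trained cascade with at most twice its error, at every depth. The factor 2 is optimal. More generally, an error factor $a\in(1,2)$ forces a cost factor of $a^2/(4(a-1))$, and this curve is approached when the model sizes are well separated. For the cost-sensitive zero-one risk, the optimal factor is then $4/3$, and it is below $3/2$ for all costs. These guarantees use several models per stage. With one model in each of $T$ stages, the optimal factor is exactly $T$.

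## 1 Introduction

A cascade runs models of increasing cost until one of them commits to a prediction. Its performance depends on how the stages fit together: a small model should defer on the inputs that a larger one will get right, and the larger one should spend its capacity on those inputs. This is the usual argument for *joint training*.

Liu et al. (2026) give joint training a theoretical basis by constructing a Bayes-consistent hinge loss for $T$-stage cascades. They point out two limitations. Training all the models simultaneously can be infeasible, and their analysis does not allow the backbones that produce the features to be trained. Moreover, under their assumptions the Bayes-optimal classifiers do not depend on the router. Bayes consistency therefore cannot measure what joint training gains.

We measure this gain with trainable backbones and restricted model classes. Suppose that we can fit a single model of any given size to a supervised loss, but can never optimize two models together. How close can we come to the best jointly trained cascade? Errors made at different stages can add up, so one expects the loss to grow with the depth. We show that it need not.

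### 1.1 Main Contributions

- We reduce joint training to a convex program that is solved by training one model at a time. The resulting system has the cost of the best joint cascade and at most twice its error, up to any additive $\epsilon$. It can also reach $1+\theta$ times the error at $1/\theta$ times the cost (Theorem 1). No conditional independence is assumed.

- The main technical step is an inference procedure, the *relay*. It turns randomized stages that agree only in distribution into a working cascade, with a loss that does not depend on $T$.

- We prove matching lower bounds. The factor 2 is optimal, and for well-separated costs we find the entire error-cost tradeoff (Theorem 2) and the optimal risk factor $4/3$ (Theorem 3). If only one model per stage is deployed, the optimal risk factor is $T$ (Theorem 4).

### 1.2 Related Work

Consistent surrogate losses are known for deferral to fixed experts (Mozannar and Sontag, 2020; Mao et al., 2025) and for cascades over fixed features (Liu et al., 2026). These results describe near-minimizers of a surrogate risk. Cascades are often trained by alternating between their components (Trapeznikov et al., 2013; Regol et al., 2024), without a guarantee relative to the joint optimum. Jitkrittum et al. (2023) study deferral between models that are already trained.

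Two works are closest to ours. Charusaie et al. (2022) bound the additive gap between staged and joint learning for one classifier and a fixed expert, in terms of VC dimensions. Streeter (2018) builds a cascade greedily from abstaining models and proves a factor of 4 in cost. His comparison is with cascades whose models meet an accuracy constraint on every residual set that the greedy algorithm encounters. He also uses composite models that reproduce a prefix of a cascade, as we do. Our comparison cascade is constrained only through its overall error and cost.

We borrow several tools. Solving a constrained problem by mixing cost-sensitive learners follows Agarwal et al. (2018), and we use the inexact Frank–Wolfe analysis of Jaggi (2013). Relays resemble restart strategies (Luby et al., 1993), which concern algorithms that never err. Lemma 3 uses Bernstein polynomials as Bernoulli factories do (Nacu and Peres, 2005). The lower bounds adapt statistical-query arguments (Blum et al., 1994) using low-degree influences (O'Donnell, 2014).

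### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $[u]_+=\max(u,0)$. The set of distributions on a finite set $\mathcal O$ is $\Delta(\mathcal O)$, and $v[o]$ is the $o$-th entry of a vector $v$.

## 2 Multi-Model Classification with Trainable Backbones

Let $(X,Y)\sim P$, where $X\in\mathcal X$ is the raw input and $Y\in[K]$. There are $T\ge2$ stages with costs $0\le\kappa_1\le\dots\le\kappa_T\le1$, and $c_t=\kappa_1+\dots+\kappa_t$. The costs are *$\lambda$-separated* if $\kappa_{t+1}\ge\lambda\kappa_t$ for all $t<T$.

### 2.1 Jointly Trained Cascades

A stage-$t$ model returns a *report*. This is either $\bot$, meaning "defer", or a pair $(s,y)$ with $s\le t$, meaning "the cascade exits at stage $s$ with label $y$". The report sets are

$$
\mathcal O_t=([t]\times[K])\cup\{\bot\}\quad(t<T),\qquad \mathcal O_T=[T]\times[K].
$$

For $o=(s,y)\in\mathcal O_T$, the *truncation* $o|_t$ is $o$ if $s\le t$ and $\bot$ otherwise. Truncation acts on maps by composition and on distributions by push-forward.

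Stage $t$ has an arbitrary class $\mathcal F_t$ of measurable models $h:\mathcal X\to\mathcal O_t$. A model includes its backbone, and each evaluation costs $\kappa_t$.

**Definition 1 (Joint cascade).** A joint cascade is a map $\pi=(\tau,\hat y):\mathcal X\to\mathcal O_T$ such that $\pi|_t\in\mathcal F_t$ for all $t$. It is run by evaluating $\pi|_1,\pi|_2,\dots$ until a report differs from $\bot$. Its error, cost and $0$-$1$-$c$ risk are

$$
\mathrm{err}(\pi)=\Pr(\hat y(X)\ne Y),\qquad \mathrm{cost}(\pi)=\mathbb E\,c_{\tau(X)},\qquad \mathcal R(\pi)=\mathrm{err}(\pi)+\mathrm{cost}(\pi).
$$

Our benchmarks are $\mathcal R^*=\inf_\pi\mathcal R(\pi)$ and $\mathrm{err}^*(\beta)=\inf\{\mathrm{err}(\pi):\mathrm{cost}(\pi)\le\beta\}$. We assume that these infima are over nonempty sets.

The definition requires stage $t$ to be able to reproduce the earlier stages. Consider a cascade as in Liu et al. (2026), with features $Z_1,\dots,Z_T$ now produced by trainable backbones. Its truncation $\pi|_t$ is a function of $Z_1,\dots,Z_t$.

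- If each backbone retains the earlier features, Definition 1 applies directly.
- In general, let $\mathcal F_t$ be an architecture large enough to hold the first $t$ stages side by side. Every cascade is then covered, and its cost is multiplied by at most the largest ratio of cumulative size to stage size. This ratio is at most $\lambda/(\lambda-1)$ for $\lambda$-separated sizes with $\lambda>1$. It is below $1.18$ for the sizes 1B, 70B and 405B used by Liu et al.

### 2.2 Modular Training

**Definition 2 (Training call).** A call of accuracy $\eta$ specifies a stage $t$ and a loss $\gamma:\mathcal X\times[K]\times\mathcal O_t\to[-1,1]$. It returns some $h\in\mathcal F_t$ with

$$
\mathbb E\,\gamma(X,Y,h(X))\le\inf_{h'\in\mathcal F_t}\mathbb E\,\gamma(X,Y,h'(X))+\eta .
$$

A call is ordinary cost-sensitive classification with one model. One call at stage $T$ does not solve the joint problem, because a large model can report early exits that no small model is able to compute.

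A *modular trainer* accesses the classes only through calls. It may also estimate the mean of any function $\mathcal X\times[K]\to[-1,1]$ to within $\eta$. It outputs a *system*: a randomized rule that adaptively evaluates returned models, sees the input only through their reports, and predicts a label. The cost of a system is the expected total cost of its evaluations, and its risk is again its error plus its cost.

For finite classes, Hoeffding's inequality shows that empirical risk minimization implements $m$ calls with probability $1-\delta$, using $O(\eta^{-2}\log(m|\mathcal F_t|/\delta))$ fresh samples for each. Our upper bounds therefore also give finite-sample guarantees.

## 3 Main Results

We consider two guarantees for the output system:

$$
\mathrm{err}\le a\cdot\mathrm{err}^*(\beta)+\epsilon\quad\text{and}\quad \mathrm{cost}\le b\cdot\beta+\epsilon, \tag{1}
$$

$$
\mathcal R\le C\cdot\mathcal R^*+\epsilon. \tag{2}
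$$

The pair $(a,b)$, or the risk factor $C$, is *attainable* if for every $\epsilon>0$ a modular trainer achieves the guarantee for all distributions, classes and given budgets $\beta$. The number of calls and estimates, and $1/\eta$, must be polynomial in $T$, $K$ and $1/\epsilon$. They may not depend on the classes.

A pair or factor *requires exhaustive search* if there are costs and an $\epsilon>0$ for which the following holds for all $n$ and $\eta$. Take any randomized trainer that makes at most $\eta^2n/(16T^2)$ calls, even one that knows $P$. Then there is an instance with $K=2$ and $n+1$ candidate backbones per stage, together with valid answers to the calls, on which the guarantee fails with probability at least $1/2$. Since $n$ is arbitrary, such a guarantee is not attainable.

### 3.1 Matching the Cost of Joint Training

**A convex objective.** We train a finite mixture $\mu_t$ of models at each stage. Let $p_t(x)\in\Delta(\mathcal O_t)$ be the law of $h(x)$ for $h\sim\mu_t$, and define the discrepancy

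$$
v_t(x)=p_t(x)-p_T(x)|_t\qquad(t<T).
$$

For $(s,y)\sim p_T(X)$, let $\mathsf e(\mu)=\Pr(y\ne Y)$ and $\mathsf c(\mu)=\mathbb E\,c_s$. These are the error and the cost that the last stage reports. We minimize

$$
\Phi(\mu)=\mathsf e(\mu)+\psi(\mathsf c(\mu))+\Lambda\sum_{t<T}\mathbb E\|v_t(X)\|_2^2, \tag{3}
$$

where $\Lambda$ is large, $\psi(u)=\Lambda[u-\beta]_+^2$ for guarantee (1), and $\psi(u)=u$ for guarantee (2). The objective is convex, and its linearization splits into one training call per stage. Only the call at stage $T$ uses labels.

**The relay.** A small value of (3) makes the stages agree in distribution at a typical input. Models drawn from different stages need not agree with each other. If we simply ran one draw per stage, each stage would have a new chance to report a wrong early exit, and the error could grow by a factor of $T$. We use the following rule instead.

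**Definition 3 (Relay with parameter $\theta\in(0,1]$).** Start at stage $t=1$, holding no report. Repeatedly draw $h\sim\mu_t$ and evaluate $h(x)$.

1. If the report is $\bot$, drop any held report and move to stage $t+1$.
2. If the report has exit time $t$, output it.
3. Otherwise, hold the report if its exit time is $t-1$ and nothing is held yet. Then, if a report is held, output it with probability $\theta$.

The prediction is the label of the output report.

Suppose that $\theta=1$ and the discrepancies vanish. We show that the output is then distributed as the earlier of two independent draws from $p_T(x)$, so the error at most doubles. The expected cost, including all discarded evaluations, is exactly that of a single draw.

**Theorem 1 (Same cost, twice the error).** *For all $T$, all costs and every $\theta\in(0,1]$, the pair $(1+\theta,\,1/\theta)$ is attainable. In particular, a modular trainer achieves*

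$$
\mathrm{err}\le2\,\mathrm{err}^*(\beta)+\epsilon,\qquad \mathrm{cost}\le\beta+\epsilon .
$$

### 3.2 The Optimal Tradeoff Between Error and Cost

For $a\in(1,2]$, define

$$
b^*(a)=\frac{a^2}{4(a-1)} .
$$

**Theorem 2 (Optimal tradeoff).** *Let $a\in(1,2)$.*

*(a) If $b<b^*(a)$, then $(a,b)$ requires exhaustive search. This holds for every $T\ge2$, with costs that are $\lambda$-separated for every $\lambda$.*

*(b) If $b>b^*(a)$, then $(a,b)$ is attainable for all $T$ and all $\lambda$-separated costs, where $\lambda$ depends only on $a$ and $b$.*

Since $b^*(a)>1$ for $a<2$, the factor 2 at equal cost cannot be improved. Since $b^*(1+\theta)\ge1/(4\theta)$, the cost factor in Theorem 1 is always within a factor 4 of optimal. The curve meets the diagonal at $b^*(4/3)=4/3$, which governs the $0$-$1$-$c$ risk.

**Theorem 3 (The $0$-$1$-$c$ risk).**

*(a) For all costs, the risk factor $3T^2/(2T^2+1)<3/2$ is attainable. For $T=2$ it equals $4/3$.*

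*(b) Every $C>4/3$ is attainable for all $T$ and all $\lambda$-separated costs, where $\lambda$ depends only on $C$.*

*(c) For every $T\ge2$, every $C<4/3$ requires exhaustive search, with costs that are $\lambda$-separated for every $\lambda$.*

### 3.3 Cascades with One Model per Stage

The relay may evaluate several models at a stage. No depth-independent guarantee is possible with only one.

**Theorem 4 (One model per stage).** *Consider trainers whose output system contains at most one model per stage.*

*(a) The risk factor $T$ is attainable with $T$ non-adaptive calls.*

*(b) Every $C<T$ requires exhaustive search, with costs that are $\lambda$-separated for any prescribed $\lambda$.*

Part (a) trains each stage separately under the reject-option loss of Chow (1970), with the next stage's cost as the price of rejection. Part (b) covers alternating minimization and every other scheme that retrains stages through calls and keeps one model for each. In the worst case, none of them improves on separate training. On the same hard instances, with $\lambda$ large, Theorem 3(b) gives a factor close to $4/3$.

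Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 4 Conclusion

When later stages can reproduce earlier ones, joint training of a cascade gains at most a factor of two in error at equal cost over training one model at a time. This holds at every depth and with trainable backbones, and the factor is optimal.

Our results have limitations. They assume that the single-model problems can be solved accurately. The polynomials are large, with $O(KT^9/\epsilon^7)$ calls for $\theta=1$, and the system stores many models even though it evaluates few per input. Every evaluation is charged in full, so shared computation between stages is not exploited. Finally, the tradeoff is determined exactly only at equal cost, for the risk with $T=2$, and in the limit of well-separated costs. For $T\ge3$ and arbitrary costs, we know only that the optimal risk factor lies between $4/3$ and $3T^2/(2T^2+1)$.

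## Appendix A: Proofs of the Upper Bounds

We first analyze three relays when the stages agree exactly in distribution (Section A.1). We then show that any such relay yields a modular trainer (Section A.2), and deduce the upper bounds (Section A.3).

### A.1 Relays in the Ideal Case

Fix $w\in\Delta(\mathcal O_T)$. In the *ideal case*, each request at stage $t$ returns an independent draw from $w|_t$. Let

$$
S_t=w\{(s,y):s\ge t\},\qquad\text{so that}\quad S_1=1,\quad S_{T+1}=0,\quad \mathbb E_w\,c_s=\sum_t\kappa_tS_t .
$$

At stage $t$, we regard $\bot$ as having exit time greater than $t$. Let $N_t$ be the expected number of requests that a procedure makes at stage $t$.

A procedure that does not know $w$ is an *$(a,b)$-relay of length $L$* if, for every $w$,

$$
\Pr(\text{output}=o)\le a\,w[o]\ \ \text{for all }o\in\mathcal O_T,\qquad \sum_t\kappa_tN_t\le b\sum_t\kappa_tS_t,\qquad \sum_tN_t\le L .
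$$

Each response is independent of the decision to request it. Hence the expected number of stage-$t$ responses in a set is $N_t$ times the probability of that set. We refer to this as Wald's identity.

**Lemma 1 (The basic relay).** *Definition 3 gives a $(1+\theta,1/\theta)$-relay of length $T/\theta$.*

*Proof.* Let $D_t=\theta+(1-\theta)S_t$, and let $\rho_t$ be the probability of entering stage $t$. A stage with $S_t=0$ is never entered, so we consider only stages with $S_t>0$.

**Part 1: Cost.** We show that

$$
N_t=S_t/D_t. \tag{4}
$$

Stage 1 makes exactly one request, so (4) holds for $t=1$. Let $t\ge2$. At most one response at stage $t-1$ is $\bot$, and stage $t$ is entered exactly when there is one. Wald's identity gives

$$
\rho_t=N_{t-1}S_t. \tag{5}
$$

At stage $t$, nothing happens until the first report with exit time at least $t-1$. That report equals $(t-1,y)$, and is held, with probability $w[t-1,y]/S_{t-1}$. The probability $u$ that a held report is eventually output satisfies $u=\theta+(1-\theta)(1-S_t)u$, so $u=\theta/D_t$.

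Therefore, once entered, the stage ends on a report with exit time at least $t$ with probability

$$
1-\frac{S_{t-1}-S_t}{S_{t-1}}\cdot\frac{\theta}{D_t}=\frac{S_tD_{t-1}}{S_{t-1}D_t}.
$$

The stage receives at most one such report. By Wald's identity, $N_tS_t$ equals $\rho_t$ times this probability. Substituting (5) gives $N_t=N_{t-1}S_tD_{t-1}/(S_{t-1}D_t)$, and (4) follows by induction. Since $D_t\ge\theta$, we have $N_t\le S_t/\theta$, which bounds both the cost and the length.

**Part 2: Output.** The report $(t,y)$ is output either at stage $t$ or after being held at stage $t+1$. By (4) and (5),

$$
\Pr(\text{output}=(t,y))=w[t,y]\left(N_t+\frac{\rho_{t+1}}{S_t}\frac{\theta}{D_{t+1}}\right)=w[t,y]\left(\frac{S_t}{D_t}+\frac{\theta S_{t+1}}{D_tD_{t+1}}\right), \tag{6}
$$

where the second term vanishes for $t=T$. Since $S_{t+1}\le D_{t+1}$, the last bracket is at most $(S_t+\theta)/D_t$. This is at most $1+\theta$, because

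$$
(1+\theta)D_t-(S_t+\theta)=\theta^2(1-S_t)\ge0. \qquad\square
$$

**Lemma 2 (A relay with restarts).** *For $C=3T^2/(2T^2+1)$, there is a $(C,C)$-relay of length $CT$.*

*Proof.* Run the basic relay with $\theta=1$, with one change. If the *first* request at a stage $t+1$ returns exit time $t$, start again from stage 1 instead of outputting the report.

By (4), one pass makes $S_t$ requests at stage $t$ on average. By (5), the change removes probability $\rho_{t+1}w[t,y]=S_tS_{t+1}w[t,y]$ from (6). One pass thus outputs $(t,y)$ with probability

$$
w[t,y]\,(S_t+S_{t+1}-S_tS_{t+1})\le w[t,y].
$$

It restarts with probability

$$
\sum_tS_tS_{t+1}(S_t-S_{t+1})=\frac13\sum_t\Big(S_t^3-S_{t+1}^3-(S_t-S_{t+1})^3\Big)\le\frac{1-T^{-2}}3 .
$$

Here the first two terms telescope, and the inequality is Jensen's, applied to the $T$ differences $S_t-S_{t+1}$, which sum to one.

The passes are independent, so their expected number is at most $3/(2+T^{-2})=C$. Summing over passes multiplies the output probabilities and the expected request counts by at most $C$. $\square$

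**Lemma 3 (A relay for separated costs).** *Let $a\in(1,2)$, and let $q\ge2a/(a-1)$ be an integer. For $\lambda$-separated costs, there is an $(a,b)$-relay of length $qT$ with*

$$
b=b^*(a)\Big(1+\frac{2a}{(a-1)q}\Big)+\frac q\lambda .
$$

*Proof.* **Part 1: Construction.** A *run* starts live. To advance a live run through stage $t$, request stage-$t$ reports until one has exit time at least $t$. If that report is $(t,y)$, the run ends with this result. Otherwise it stays live. The result of a run has law $w$. A run is live at stage $t$ with probability $S_t$ and then needs $1/S_t$ requests on average, so it makes at most one expected request per stage.

Let $g(u)=[1-a(1-u)]_+$. On $(0,1]$, the ratio $g(u)/u=[a-(a-1)/u]_+$ is nondecreasing and equals 1 at $u=1$. We can therefore draw $U\in\{0,\dots,q-1\}$ with

$$
\Pr(U\le j-1)=\frac{g(j/q)}{j/q}\qquad(j\in[q]).
$$

The relay uses $q$ independent runs, one *leader* and $q-1$ *followers*. At each stage it advances the leader, and outputs the leader's result if the leader ends. Otherwise it advances all live followers. If fewer than $U$ of them remain live, it outputs the result of the lowest-numbered follower that ended at this stage. Such a follower exists, since at least $U$ were live before the stage.

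**Part 2: Output.** Stage $t$ is entered exactly when the leader and at least $U$ followers have exit time at least $t$. This has probability $G(S_t)$, where

$$
G(S)=S\sum_{j=1}^q\binom{q-1}{j-1}S^{j-1}(1-S)^{q-j}\Pr(U\le j-1)=\mathbb E\,g(J/q),\qquad J\sim\mathrm{Bin}(q,S).
$$

The function $g$ is $a$-Lipschitz. A monotone coupling of binomial variables shows that $G$ is $a$-Lipschitz too. The output therefore has exit time $t$ with probability $G(S_t)-G(S_{t+1})\le a(S_t-S_{t+1})$.

The choice of the output run depends only on $U$ and the exit times. Given its exit time, the output label thus has the same conditional law as under $w$. Hence each $o$ is output with probability at most $a\,w[o]$.

**Part 3: Cost.** Write $b^*=b^*(a)$ and $b'=b^*(1+2a/((a-1)q))$. We have $g(u)\le b^*u^2$, because

$$
b^*u^2-au+a-1=b^*\big(u-a/(2b^*)\big)^2 .
$$

If $g(j/q)>0$, then $j>q(a-1)/a\ge2$, so $j/(j-1)\le1+2/j\le b'/b^*$. Consequently, for all $j\in\{0,\dots,q\}$,

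$$
g(j/q)\le b'\,\frac{j(j-1)}{q(q-1)} .
$$

Taking expectations gives $G(S)\le b'S^2$. The leader therefore makes $G(S_t)/S_t\le b'S_t$ expected requests at stage $t$.

The followers are advanced through stage $t$ only if the leader survives that stage. This event has probability $S_{t+1}$ and is independent of their runs. Their expected cost is at most

$$
q\sum_{t<T}\kappa_tS_{t+1}\le\frac q\lambda\sum_t\kappa_tS_t .
$$

Adding the two contributions gives $b$. The length bound holds because there are $q$ runs. $\square$

### A.2 From Relays to Modular Trainers

**Lemma 4 (Reduction).** *Suppose that there is an $(a,b)$-relay of length $L$, with $L$ polynomial in $T$. Then the pair $(a,b)$ and the risk factor $\max(a,b)$ are attainable.*

*Proof.* Fix $\epsilon\in(0,1)$, and set

$$
M=\lceil L/\epsilon\rceil,\qquad \sigma=\frac{\epsilon}{M^2+b},\qquad \Lambda=\frac{KT^2}{\sigma^2},\qquad \eta=\frac{\epsilon}{14\Lambda T^2}.
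$$

Let $\Phi^*$ be $\mathrm{err}^*(\beta)$ for guarantee (1) and $\mathcal R^*$ for guarantee (2). For a joint cascade $\pi$, let $\mu^\pi$ consist of the point masses at $\pi|_t$. Its discrepancies vanish, so $\Phi(\mu^\pi)=\mathrm{err}(\pi)+\psi(\mathrm{cost}(\pi))$. Thus $\inf_\pi\Phi(\mu^\pi)\le\Phi^*$.

**Step 1. Linearizing the objective.** The quantities $\mathsf e$, $\mathsf c$ and $v_t$ are linear in $\mu$. Let $\ell_\mu$ be the derivative of $\Phi$ at $\mu$, viewed as a linear functional. At a tuple $\nu$ of point masses at $h_1,\dots,h_T$,

$$
\ell_\mu(\nu)=2\Lambda\sum_{t<T}\mathbb E\,v_t(X)[h_t(X)]+\mathbb E\,\Gamma(X,Y,h_T(X)).
$$

Here $v_t$ is the discrepancy of $\mu$ and, for $o=(s,y')$,

$$
\Gamma(x,y,o)=\mathbb 1\{y'\ne y\}+\psi'(\mathsf c(\mu))\,c_s-2\Lambda\sum_{t<T}v_t(x)[o|_t].
$$

Replace $\mathsf c(\mu)$ by an estimate in $[0,T]$ that is accurate to $T\eta$, and call the resulting function $\hat\Gamma$. Then $|\hat\Gamma|\le1+2\Lambda T^2+2\Lambda T\le4\Lambda T^2$.

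Call each stage $t<T$ with the loss $v_t(x)[o]\in[-1,1]$, and call stage $T$ with the loss $\hat\Gamma/(4\Lambda T^2)$. Let $\nu$ consist of the point masses at the answers. Since $\psi'$ is $2\Lambda$-Lipschitz and $c_s\in[0,T]$, every $\pi$ satisfies

$$
\ell_\mu(\nu)-\ell_\mu(\mu^\pi)\le2\Lambda T\eta+4\Lambda T^2\eta+2\Lambda T^2\eta\le\epsilon/2 . \tag{7}
$$

The three terms come from the calls at stages $t<T$, the call at stage $T$, and the estimate.

**Step 2. Minimizing the objective.** Obtain $\mu^{(0)}$ from one arbitrary call per stage. Then set

$$
\mu^{(k+1)}=(1-\alpha_k)\mu^{(k)}+\alpha_k\nu^{(k)},\qquad \alpha_k=\frac2{k+2},
$$

where $\nu^{(k)}$ comes from Step 1 at $\mu^{(k)}$. Every discrepancy has Euclidean norm at most $\sqrt2$. The second-order remainder of $\Phi$ along this step is therefore at most $\alpha_k^2\Lambda(T^2+8T)\le\alpha_k^2H$, where $H=5\Lambda T^2$.

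By convexity and (7), the gap $d_k=\Phi(\mu^{(k)})-\Phi(\mu^\pi)$ satisfies

$$
d_{k+1}\le(1-\alpha_k)d_k+\alpha_k\epsilon/2+\alpha_k^2H .
$$

Induction gives $d_k\le\epsilon/2+4H/(k+2)$ for $k\ge1$. This holds for every $\pi$. After $\lceil8H/\epsilon\rceil$ rounds we thus have mixtures $\mu$ with

$$
\Phi(\mu)\le\Phi^*+\epsilon\le T+2\le2T. \tag{8}
$$

**Step 3. Running the relay.** On input $x$, the system runs the relay, answering each stage-$t$ request with $h(x)$ for a fresh $h\sim\mu_t$. If the relay has not finished after $M$ requests, the system stops and predicts label 1.

We compare this with the ideal case for $w=p_T(x)$. The two laws of a response differ in total variation by at most $\xi(x)=\max_{t<T}\frac12\|v_t(x)\|_1$. All terms of (3) are nonnegative, and $|\mathcal O_t|\le TK$. By Cauchy–Schwarz and (8),

$$
\mathbb E\,\xi(X)\le\tfrac12\sqrt{TK}\,\sqrt{2T/\Lambda}\le\sigma .
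$$

The two stopped executions can be coupled so that they differ with probability at most $M\xi(x)$, and each costs at most $M$. By Markov's inequality, the ideal execution is cut short with probability at most $L/M\le\epsilon$. Averaging the relay guarantees over $(X,Y)$ gives

$$
\mathrm{err}\le a\,\mathsf e(\mu)+\epsilon+M\sigma,\qquad \mathrm{cost}\le b\,\mathsf c(\mu)+M^2\sigma .
$$

**Step 4. Conclusion.** For guarantee (1), inequality (8) gives $\mathsf e(\mu)\le\mathrm{err}^*(\beta)+\epsilon$ and $\mathsf c(\mu)\le\beta+\sqrt{2T/\Lambda}\le\beta+\sigma$. Hence

$$
\mathrm{err}\le a\,\mathrm{err}^*(\beta)+(a+2)\epsilon,\qquad \mathrm{cost}\le b\beta+\epsilon .
$$

For guarantee (2), it gives $\mathsf e(\mu)+\mathsf c(\mu)\le\mathcal R^*+\epsilon$. Hence $\mathcal R\le\max(a,b)(\mathcal R^*+\epsilon)+3\epsilon$.

The trainer makes $O(\Lambda T^3/\epsilon)$ calls and estimates. This number and $1/\eta$ are polynomial in $T$, $K$ and $1/\epsilon$. Rescaling $\epsilon$ completes the proof. $\square$

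### A.3 Proofs of Theorems 1, 2(b), 3(a), 3(b) and 4(a)

Lemma 4 turns Lemma 1 into Theorem 1 and Lemma 2 into Theorem 3(a). For Theorem 2(b), apply it to Lemma 3, choosing first $q$ and then $\lambda$ sufficiently large. The case $a=4/3$ gives Theorem 3(b).

For Theorem 4(a), call stage $t$ once with the loss $\gamma_t$ that equals 1 on a wrong label, 0 on a correct label, and $\kappa_{t+1}$ on $\bot$. Run the answers $h_1,h_2,\dots$ until one of them gives a label. On each example, the error plus the cost is at most $\kappa_1+\sum_t\gamma_t(X,Y,h_t(X))$. Comparing $h_t$ with $\pi|_t$ gives, for every joint cascade $\pi$,

$$
\mathcal R\le\kappa_1+T\,\mathrm{err}(\pi)+\sum_{t<T}\kappa_{t+1}\Pr(\tau>t)+T\eta=T\,\mathrm{err}(\pi)+\mathrm{cost}(\pi)+T\eta .
$$

Take $\eta=\epsilon/T$. $\square$

## Appendix B: Proofs of the Lower Bounds

### B.1 Hiding a Cascade

We build instances in which one choice of backbones works well jointly, although each of these backbones looks like all the others when trained alone.

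A *template* consists of three objects:

- a finite random variable $W$ that determines $Y\in\{1,2\}$;
- a number $p\in(0,1)$;
- maps $\zeta_t(W,e)$ for $e\in\{0,1\}$ and $t\in[T]$, such that the value of $\zeta_t$ determines the value of $\zeta_{t-1}$.

Let $I_0,I_1,\dots,I_T$ be disjoint index sets of size $n$. The input is $X=(W,(B_i)_i)$, where the *coins* $B_i$ are independent Bernoulli$(p)$ variables, independent of $W$. Index $i$ defines the stage-$t$ backbone $Z_{t,i}=\zeta_t(W,B_i)$.

For $j\in I_0$, *instance $j$* has the classes

$$
\mathcal F_t^{\,j}=\big\{f(Z_{1,i_1},\dots,Z_{t,i_t}):\ i_s\in I_s\cup\{j\}\text{ for all }s,\ \ f\text{ any map into }\mathcal O_t\big\}.
$$

Thus $j$ is the only index available at more than one position. A model is *unmatched* if it has this form with $i_s\in I_s$ for all $s$.

**Lemma 5 (The shared index is not found).** *Suppose that a trainer makes $m\le\eta^2n/(16T^2)$ calls. For some $j\in I_0$ and some valid way of answering calls in instance $j$, all returned models are unmatched with probability at least $1/2$.*

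*Proof.* Let $Q=8T^2/\eta^2$, so that $mQ\le n/2$. We may assume $m\ge1$, and hence $n>Q$.

**Step 1. One call is sensitive to few coins.** Fix a call $(t,\gamma)$. Since $X$ determines $Y$, we write $\gamma_o(X)=\gamma(X,Y,o)$. The functions $\chi_A=\prod_{i\in A}(B_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis for functions of the coins. Expand $\gamma_o=\sum_A\hat\gamma_o(A;W)\chi_A$, and define

$$
\mathrm{Inf}_i=\sum_{o\in\mathcal O_t}\ \sum_{A\ni i,\ |A|\le T}\mathbb E\,\hat\gamma_o(A;W)^2 .
$$

Parseval's identity gives $\sum_i\mathrm{Inf}_i\le T|\mathcal O_t|\le2T^2$. Call $i$ *heavy* if $\mathrm{Inf}_i>\eta^2/4$, and *light* otherwise. At most $Q$ indices are heavy.

Let $h$ depend on $W$ and at most $T$ coins. Let $h^{(i)}$ be its report when $B_i$ is replaced by an independent copy inside $h$ only. Writing $\mathbb E_i$ for the average over $B_i$, we have

$$
\mathbb E\,\gamma(X,Y,h)-\mathbb E\,\gamma(X,Y,h^{(i)})=\sum_o\mathbb E\Big[\gamma_o\cdot\big(\mathbb 1\{h=o\}-\mathbb E_i\mathbb 1\{h=o\}\big)\Big].
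$$

The expansion of the second factor contains only sets $A\ni i$ with $|A|\le T$. Its squared norm is at most $\Pr(h=o)$, and these probabilities sum to one. By Cauchy–Schwarz,

$$
\big|\mathbb E\,\gamma(X,Y,h)-\mathbb E\,\gamma(X,Y,h^{(i)})\big|\le\sqrt{\mathrm{Inf}_i}. \tag{9}
$$

**Step 2. If $j$ is light, the best unmatched model is a valid answer.** Suppose that $h\in\mathcal F_t^{\,j}$ uses index $j$, and let $s$ be the last position at which it does. The backbone $Z_{s,j}$ determines every $Z_{s',j}$ with $s'<s$. So $h$ is a function of $Z_{s,j}$ and of backbones with other indices.

Since $n>Q$, there is a light index $i\in I_s$, and $h$ does not use it. Replacing $Z_{s,j}$ by $Z_{s,i}$ gives an unmatched model $\tilde h$. The reports $h^{(j)}$ and $\tilde h^{(i)}$ have the same conditional law given $X$. Applying (9) twice shows that the expected losses of $h$ and $\tilde h$ differ by at most $\eta$.

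**Step 3. Choosing $j$.** Run the trainer, answering each call with a best unmatched model under a fixed tie-breaking rule. This execution does not depend on $j$. At most $mQ\le n/2$ indices are heavy for any of its calls. By averaging, some $j\in I_0$ is light for all the calls with probability at least $1/2$.

In instance $j$, give the same answers whenever they are valid, and any valid answer otherwise. By Step 2, with probability at least $1/2$ every answer is unmatched. $\square$

It remains to choose templates for which every system of unmatched models performs poorly.

### B.2 Proofs of Theorems 2(a) and 3(c)

**Step 1. Choose the template.** Let $W=Y$ be uniform on $\{1,2\}$. Set $\zeta_t(W,e)=e$ for $t<T$ and $\zeta_T(W,e)=(e,eW)$. A last-stage backbone thus reveals the label exactly when its coin is 1. Take the costs $(0,\dots,0,\kappa)$.

**Step 2. The joint cascade.** In instance $j$, exit at stage 1 with label 1 if $B_j=0$. Otherwise exit at stage $T$ with label $Y$. The stage-$t$ truncation is a function of $Z_{t,j}$, so this is a joint cascade. It has

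$$
\mathrm{err}=\frac{1-p}2,\qquad \mathrm{cost}=p\kappa .
$$

**Step 3. Systems of unmatched models.** Strengthen such a system by giving it all coins outside $I_T$ for free. Whenever it evaluates a stage-$T$ model, also show it that model's backbone $Z_{T,i}$, where $i\in I_T$.

Until the system has seen a coin in $I_T$ equal to 1, each stage-$T$ evaluation shows such a coin with conditional probability at most $p$. The expected number of these evaluations is $\mathrm{cost}/\kappa$. So the system sees such a coin with probability at most $p\cdot\mathrm{cost}/\kappa$. The event that it sees none, together with its prediction on that event, is independent of $Y$. Therefore

$$
\mathrm{err}\ge\frac12\Big(1-\frac{p\cdot\mathrm{cost}}{\kappa}\Big). \tag{10}
$$

**Step 4. Conclusion.** For Theorem 2(a), take $\kappa=1$ and $\beta=p=2(a-1)/a$. If guarantee (1) held, then (10) and Step 2 would give

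$$
3\epsilon\ge1-a(1-p)-bp^2=(a-1)\Big(1-\frac b{b^*(a)}\Big).
$$

The right side is positive, so this fails for small $\epsilon$.

For Theorem 3(c), take $p=1/2$ and $\kappa=1/4$. Step 2 gives $\mathcal R^*\le3/8$, while (10) gives $\mathcal R\ge1/2$. Guarantee (2) fails when $\epsilon<1/2-3C/8$.

In both cases, Lemma 5 completes the proof. $\square$

### B.3 Proof of Theorem 4(b)

**Step 1. Choose the template.** Let $\lambda\ge2$ and $\kappa_t=\lambda^{t-T-1}$. Let $W\in[T+1]$ have the law

$$
\Pr(W=t)=\delta\lambda^{T-t}\quad(t\le T),\qquad \Pr(W=T+1)=\delta,
$$

where $\delta$ is the normalizing constant. Set $Y=2$ if $W=T+1$, and $Y=1$ otherwise. Let $\zeta_t(W,0)=\min(W,t+1)$, and let $\zeta_t(W,1)=*$ be an uninformative symbol.

**Step 2. The joint cascade.** In instance $j$, exit at stage 1 with label 1 if $B_j=1$. Otherwise exit at stage $\min(W,T)$ with the correct label. The stage-$t$ truncation is a function of $Z_{t,j}$, and the error is $p\delta$.

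Stage $t$ is reached only if $W\ge t$, which has probability at most $2\delta\lambda^{T-t}$. Each stage thus contributes at most $2\delta/\lambda$ to the cost, and

$$
\mathcal R^*\le\delta\,(p+2T/\lambda). \tag{11}
$$

**Step 3. Systems with one unmatched model per stage.** Let the models be $h_1,\dots,h_T$, adding unused ones if necessary. Together they use at most $T^2$ coins. Let $i_t\in I_t$ be the index at the last position of $h_t$. Let $\mathcal E_t$ be the event that $B_{i_t}=1$ and that all other coins used by the models are 0. These events are disjoint and independent of $W$, and each has probability at least $p(1-p)^{T^2}$.

Condition on $\mathcal E_t$, and compare the cases $W=t$ and $W=T+1$. In both, every backbone at a position $s<t$ shows $s+1$, and the last backbone of $h_t$ shows $*$. The models $h_1,\dots,h_t$ therefore give the same reports in both cases. Fix the system's internal randomness. There are two possibilities.

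- The system evaluates a model at a stage beyond $t$ in both cases. This contributes at least $\Pr(W=t)\,\kappa_{t+1}=\delta$ to its conditional risk.
- It does not, and so predicts the same label in both cases. It is wrong in one of them, which again contributes at least $\delta$.

Summing over the disjoint events gives

$$
\mathcal R\ge\delta\,Tp\,(1-p)^{T^2}. \tag{12}
$$

**Step 4. Conclusion.** Given $C<T$, choose $p$ small and then $\lambda$ large, so that $Tp(1-p)^{T^2}>C(p+2T/\lambda)$. By (11) and (12), guarantee (2) fails for some $\epsilon>0$ that does not depend on $n$. Lemma 5 completes the proof. $\square$
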